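\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\tcbset{colback=gray!5,colframe=black!75,boxrule=0.5mm,arc=3mm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathtt{EE}}

\title{The Last Query and the Next: A Short Proof of the Optimal Query
Policy for Conformal Prediction with a Query Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Uncertainty quantification for a black-box generative model must work with a
limited number of samples. Noorani, Kiyani, Pappas and Hassani studied how to
divide this budget among inputs. Their main theorem says that the optimal
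policy stops where the discrete derivative of the missing mass crosses a common
threshold. We give a short proof that uses one formula and one exchange, between
the last query made and the first query declined. The exchange move is theirs.
Applied to this pair of queries, it yields a tighter inequality at once and
makes the second half of their proof, which contains a gap, unnecessary. We also
derive their companion theorem on optimal prediction sets from a single
identity, without linear programming. For each theorem we determine exactly
which cases must be excluded.
\end{abstract}

\section{Introduction}

A language model that is asked the same question several times may give several
answers, none of them correct. Further queries make a complete miss less likely,
but each costs computation. A method for quantifying uncertainty therefore has
to decide how often to query and which answers to report.

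Conformal Prediction with Query Oracle (CPQ), introduced by Noorani, Kiyani,
Pappas and Hassani \cite{cpq}, bases both decisions on the \emph{missing mass},
the probability that the correct label has not been sampled. Let $\Delta(x,t)$
be the change in missing mass caused by query number $t+1$ at input $x$.
Theorem~3.1 of \cite{cpq}, which we take as its main theorem, says that the
optimal query count $T^*$ satisfies
\[
  \Delta(x,T^*(x)-1)\le\beta^*<\Delta(x,T^*(x)+1)
\]
almost surely, for one constant $\beta^*$. The proof in \cite{cpq} establishes
an exchange claim for a family of thresholds. It then studies two violation
probabilities as functions of the threshold and concludes with a perturbation
argument. This leads to our question: \emph{Can the theorem be read directly off
a single exchange?}

It can, provided that one works with the term $\Delta(x,T^*(x))$, which the
statement skips. Optimality says that no declined query is worth more than a
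query that was made. This places $\beta^*$ between two consecutive marginals.
The strict inequality then follows from the formula for $\Delta$. Our
contributions are the following.

\begin{enumerate}
\item We prove the optimal query theorem in three short paragraphs
(Theorem~\ref{thm:query}, Appendix~\ref{app:query}), and obtain the tighter
bound $\beta^*\le\Delta(x,T^*(x))$ on the way. The proof covers every optimal
policy for which the stated conclusion is true. The remaining ones pay for
worthless queries when the label is a function of the input.

\item We prove the optimal set theorem of \cite{cpq} from one identity and
identify its threshold as a quantile (Theorem~\ref{thm:set}). The original proof
relies on two conditions that its statement omits. We show that neither can be
dropped (Proposition~\ref{prop:need}).
\end{enumerate}

\subsection{Related works}
The direct sources of our arguments are credited here.
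Section~\ref{sec:related} gives further context.

\medskip\noindent\textbf{The original proof.}
The framework and the theorems are due to \cite{cpq}. From that paper we also
take the idea of moving one query between two sets of equal probability. Our
$\beta^*$ is essentially their constant, written as an essential supremum. We
know of no other published proof of their query theorem, and we use none of
their results as a lemma.

\medskip\noindent\textbf{Marginal analysis and the Neyman--Pearson argument.}
For finitely many inputs of equal weight, comparing the worst unit allocated
with the best unit withheld is the classical criterion of Gross \cite{gross};
see also Fox \cite{fox}. Our proof carries this comparison to a continuous input
distribution. The identity we use for prediction sets is the one in the textbook
proof of the Neyman--Pearson lemma \cite{np}.

\section{Problem formulation}\label{sec:setup}

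Let $(X,Y)\sim p$ take values in $\mathcal X\times\mathcal Y$, where
$\mathcal Y$ is finite or countably infinite. At input $x$, an oracle returns
independent samples from $\pi(\cdot\mid x)$. Given $X$, these are independent of
$Y$. A \textbf{query policy} $T:\mathcal X\to\{0,1,2,\dots\}$ fixes the number of
samples, and $Z$ denotes the set of labels obtained. A \textbf{set map} $f$
selects $C=f(X,Z)\subseteq Z\cup\{\EE\}$, where $\EE$ (``everything else'')
stands for $\mathcal Y\setminus Z$. Thus $C$ covers $Y$ exactly when it contains
\[
  \tilde Y:=\begin{cases}Y,&Y\in Z,\\ \EE,&Y\notin Z.\end{cases}
\]
All maps are measurable. We fix a budget $0\le B<\infty$ and a miscoverage level
$\alpha\in(0,1)$.

We call $X$ \emph{continuous} if its law is atomless. Like \cite{cpq}, we use
this through the following fact, which is our only external ingredient.
\begin{quote}
\textbf{Divisibility} (Sierpi\'nski \cite{sierpinski}). In an atomless
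probability space, every event $E$ contains events of each probability in
$[0,\Pr(E)]$.
\end{quote}
When $X$ has a density on $\mathbb R^d$, this is the intermediate value theorem
for $s\mapsto\Pr(E\cap\{X_1\le s\})$.

\section{Algorithmic Principles}

As in \cite{cpq}, the query policy and the set map are optimized separately, and
$\pi=p$ in this section. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Principle 1: Optimal Querying by a Single Exchange}

Let $Z_t(x)$ be the set of labels seen in $t$ queries at $x$. The missing mass
and its discrete derivative are
\[
  \theta(x,t)=\Pr[Y\notin Z_t(x)\mid X=x],\qquad
  \Delta(x,t)=\theta(x,t+1)-\theta(x,t).
\]
The allocation problem is the following.
\begin{tcolorbox}
\begin{equation}\label{eq:query}
  \min_{T}\ \E[\theta(X,T(X))]
  \qquad\text{subject to}\qquad \E[T(X)]\le B.
\end{equation}
\end{tcolorbox}
We set $\Delta(x,-1):=-1$, so that the left inequalities below impose nothing
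where $T^*(x)=0$. A policy $T$ is \emph{wasteful} if
$\Pr[\Delta(X,T(X)-1)=0]>0$, that is, if it pays for queries that gain exactly
nothing.

\begin{theorem}[Optimal Query Policy]\label{thm:query}
Let $X$ be continuous, let $T^*$ be any optimal solution of \eqref{eq:query},
and put $\beta^*:=\esssup\Delta(X,T^*(X)-1)\in[-1,0]$. Then, almost surely,
\begin{equation}\label{eq:tight}
  \Delta(X,T^*(X)-1)\le\beta^*\le\Delta(X,T^*(X)).
\end{equation}
Unless $T^*$ is wasteful, we also have, almost surely,
\begin{equation}\label{eq:strict}
  \Delta(X,T^*(X)-1)\le\beta^*<\Delta(X,T^*(X)+1).
\end{equation}
\end{theorem}

This contains Theorem~3.1 of \cite{cpq}. That paper treats $\Delta$ as strictly
negative and speaks of \emph{the} optimal solution. Either property rules out
waste, since deleting a worthless query from an optimum gives a second optimum.
Nor can the exception be removed. For a wasteful policy both ends of
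\eqref{eq:strict} are zero with positive probability, so no constant satisfies
it. The proof shows that a wasteful optimum exists only if $Y$ is almost surely
a function of $X$. For all other distributions, \eqref{eq:strict} holds for
every optimum.

By \eqref{eq:tight}, a query is made if its marginal lies below $\beta^*$ and is
declined if its marginal lies above $\beta^*$. In particular, $T^*(x)=0$ when
$\Delta(x,0)>\beta^*$. (The appendix of \cite{cpq} prints this side condition
with the inequality reversed.)

\subsection{Principle 2: Optimal Prediction Sets by a Single Identity}

Now fix a policy $T\ge1$ with finite mean and a penalty $\lambda>0$ for
reporting $\EE$.
\begin{tcolorbox}
\begin{equation}\label{eq:set}
  \min_f\ \E\bigl[\lambda\one\{\EE\in C\}+|C\setminus\{\EE\}|\bigr]
  \qquad\text{subject to}\qquad \Pr[\tilde Y\in C]\ge1-\alpha.
\end{equation}
\end{tcolorbox}
Write $p(\EE\mid x)=1-\sum_{y\in Z}p(y\mid x)$, suppressing the dependence on
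$Z$. The score of \cite{cpq} is
\[
  S(x,y)=\begin{cases}1-p(y\mid x),&y\in Z,\\
                      2-p(\EE\mid x),&y=\EE.\end{cases}
\]
The score of the correct candidate, $W:=S(X,\tilde Y)$, lies in $[0,2)$ almost
surely. Define
\[
  q^*:=\min\{q:\Pr[W\le q]\ge1-\alpha\}\in[0,2).
\]
If $q^*<1$, let $\delta:=1-q^*$. Otherwise let $\delta$ be the essential infimum
of $p(Y\mid X)$ on the event $\{Y\in Z\}$.

\begin{theorem}[Optimal Set Map]\label{thm:set}
Let $X$ be continuous, $\delta>0$ and $\lambda>1/\delta$. Then \eqref{eq:set}
has an optimal solution. A map is optimal if and only if its coverage is exactly
$1-\alpha$ and, almost surely, it keeps all candidates with $S<q^*$ and drops
all candidates with $S>q^*$. In particular, if $\Pr[W\le q^*]=1-\alpha$, then
every optimum satisfies
\[
  f^*(X,Z)=\{y\in Z\cup\{\EE\}:S(X,y)\le q^*\}\quad\text{almost surely.}
\]
\end{theorem}

The last display is the conclusion of Theorem~3.2 of \cite{cpq}. The proof given
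there relies on both of our conditions. It assumes that scores have no ties,
which gives $\Pr[W\le q^*]=1-\alpha$. It also takes $\lambda$ so large that
$p(y\mid x)>p(\EE\mid x)/\lambda$ for every seen label $y$. Since all the
samples may equal $y$, this forces $p(y\mid x)>1/(1+\lambda)$, and so
$\delta>0$. Without these conditions the conclusion is false.

\begin{proposition}[Necessity of Both Conditions]\label{prop:need}
Let $X$ be continuous. If the map $\{y\in Z\cup\{\EE\}:S(X,y)\le q\}$ solves
\eqref{eq:set} for some $q\in\mathbb R$ and some $\lambda>0$, then
$\Pr[W\le q^*]=1-\alpha$ and $\delta>0$.
\end{proposition}

\section{Finite Sample Algorithm}

The algorithm of \cite{cpq} allows $\pi\ne p$. It stops querying according to an
estimate of $\Delta$, and it replaces $S$ by a Good--Turing estimate $\hat S$.
Given $n$ calibration pairs, let $\hat q$ be the
$\lceil(n+1)(1-\alpha)\rceil$-th smallest of
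$\hat S(X_1,\tilde Y_1),\dots,\hat S(X_n,\tilde Y_n),\infty$. This is the sample
counterpart of $q^*$. At a test input, the output $C$ consists of the candidates
with $\hat S\le\hat q$. For completeness we include the remaining theorem of
\cite{cpq}. Its proof is the standard rank argument \cite{vovk}, and we claim
nothing new about it.

\begin{theorem}[Coverage Validity]\label{thm:cover}
Suppose that the calibration pairs and the test pair are exchangeable, that the
stopping rule and scoring rule are fixed independently of them, and that each
input is queried with fresh oracle randomness. Then
$\Pr[\tilde Y_{\rm test}\in C]\ge1-\alpha$.
\end{theorem}

\section{Examples and Comparison}

\subsection{Hypothesis-by-Hypothesis Analysis}\label{sec:examples}

In these examples $Y$ is independent of $X$, and $X$ is uniform on $[0,1]$
unless stated otherwise. When $Y$ is a fair coin, $\theta(x,t)=2^{-t}$ and
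$\Delta(x,t)=-2^{-t-1}$.

\medskip\noindent\textbf{Waste.}
If $Y$ is constant and $B=2$, then $T\equiv1$ and $T\equiv2$ are both optimal.
The first satisfies \eqref{eq:strict} with $\beta^*=-1$. The second would need
$0\le\beta^*<0$.

\medskip\noindent\textbf{Atoms.}
Let $X$ take two values with probabilities $0.9$ and $0.1$, let $Y$ be a fair
coin, and let $B=0.3$. The optimal counts are $0$ and $3$, so \eqref{eq:strict}
would need $-1/8\le\beta^*<-1/4$. Continuity of $X$ therefore cannot be omitted.

\medskip\noindent\textbf{Equality in \eqref{eq:tight}.}
Let $Y$ be a fair coin and $B=1/2$. Since $2^{-t}\ge1-t/2$ for integers $t\ge0$,
it is optimal to query half of the inputs once. The value $-1/2$ is then the
last marginal on one half and the next marginal on the other. Neither inequality
in \eqref{eq:tight} can be made strict.

\medskip\noindent\textbf{Ties and rare labels.}
Take $T\equiv1$ and $\alpha=1/4$. For a fair coin, $q^*=3/2$ and $\delta=1/2$,
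but $\Pr[W\le q^*]=1$. For $p(y\mid x)=2^{-y}$, $y\ge1$, we have $q^*=5/4$ and
$\Pr[W\le q^*]=3/4$, but $\delta=0$. By Proposition~\ref{prop:need}, in neither
case is a map $\{S\le q\}$ optimal for any $\lambda>0$.

\subsection{Comparison with the Original Proofs}

\textbf{Query policy.}
Appendix~A.1 of \cite{cpq} runs the exchange against the events
$\{\Delta(X,T^*(X)+1)\le\beta\}$. To pass from that claim to the theorem, it
introduces two violation functions, invokes their monotonicity and one-sided
continuity, perturbs the threshold to reach a second contradiction, and treats
$T^*=0$ separately. The perturbation needs
$g(\beta)=\Pr[\Delta(X,T^*(X)+1)\le\beta]$ to be left-continuous. However, $g$
is a distribution function and can jump even when $X$ is continuous, as it does
in the first and third examples above.

We run the exchange once, against $\{\Delta(X,T^*(X))<b\}$ for a single
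$b<\beta^*$. This marginal is exactly what the added query contributes, and the
exchange gives \eqref{eq:tight} immediately. The violation functions, the
continuity claims, the second contradiction and the separate case $T^*=0$ all
drop out. Strictness is read off the formula for $\Delta$, which both proofs
need in any case.

\medskip\noindent\textbf{Set map.}
Appendix~A.2 of \cite{cpq} relaxes \eqref{eq:set} to an infinite-dimensional
linear program, cites the Neyman--Pearson lemma, returns to an integral
solution, and transforms the score twice. We write the cost as an expectation
over $(X,Z,\tilde Y)$. One identity then gives both optimality and uniqueness,
and no optimization theorem is invoked.

\section{Extended Related Works}\label{sec:related}

\textbf{Allocation of test-time samples.}
Nguyen, Gupta and Le \cite{nguyen} and Bae \cite{bae} apply greedy marginal
allocation to repeated attempts on finitely many prompts. Zhai et al.\
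\cite{zhai} use Lagrangian duality to allocate reasoning compute. Zheng and Zhu
\cite{zheng} use a linear programming dual to allocate samples in conformal
prediction with continuous responses. Both duality statements concern empirical
problems with a finite menu of sample counts. Theorem~\ref{thm:query} concerns
an atomless population and unbounded counts, and needs no duality.

\medskip\noindent\textbf{Smallest prediction sets.}
Without the label $\EE$, thresholding $p(y\mid x)$ is known to minimize expected
size at a given coverage; see Sadinle, Lei and Wasserman \cite{sadinle}.

\medskip\noindent\textbf{Missing mass.}
The expression for the expected missing mass from which our proof starts is
classical, and underlies the Good--Turing estimator \cite{good}.

\section{Conclusion and Limitations}

The optimal query theorem of CPQ follows from comparing the last query with the
next one, and the optimal set theorem follows from comparing any set map with a
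quantile rule. The tools are elementary and old. What we add is a shorter route
and the exact range of validity of each statement. As in \cite{cpq}, the
optimality results assume a perfect oracle and a query count chosen before
sampling. They do not address the joint optimization of the policy and the set
map.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:query}}\label{app:query}

\paragraph{The formula.}
Conditioning on $Y$ gives $\theta(x,t)=\sum_y p(y\mid x)(1-p(y\mid x))^t$, with
$0^0=1$. Hence, for $t\ge0$,
\begin{equation}\label{eq:formula}
  \Delta(x,t)=-\sum_y p(y\mid x)^2\,(1-p(y\mid x))^t\in[-1,0].
\end{equation}
Each nonzero summand shrinks when $t$ increases. So
$\Delta(x,t)\le\Delta(x,t+1)$, strictly unless $\Delta(x,t)=0$. Put
$u(x)=\Delta(x,T^*(x)-1)$ and $v(x)=\Delta(x,T^*(x))$. Then $-1\le u\le v$, and
$u\le\esssup u=\beta^*$ almost surely.

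\paragraph{The exchange.}
Suppose that $\Pr[v<b]>0$ for some $b<\beta^*$. By the definition of $\beta^*$,
also $\Pr[u>b]>0$. By divisibility, choose $A\subseteq\{u>b\}$ and
$A'\subseteq\{v<b\}$ of the same probability $\eta>0$. They are disjoint because
$u\le v$, and $T^*\ge1$ on $A$ because $b>-1$. Thus $T^*-\one_A+\one_{A'}$ is a
policy with the same mean as $T^*$. It changes the objective by
\[
  \E[v\one_{A'}]-\E[u\one_A]<b\eta-b\eta=0,
\]
contradicting optimality. So $v\ge\beta^*$ almost surely, which proves
\eqref{eq:tight}.

\paragraph{Strictness.}
The value $\Delta(x,T^*(x)+1)$ either exceeds $v(x)$ or is zero, so
\eqref{eq:strict} follows from \eqref{eq:tight} if $\beta^*<0$. If $\beta^*=0$,
then $v=0$ almost surely. By \eqref{eq:formula}, every $p(y\mid X)$ is then $0$
or $1$, and so $u\in\{-1,0\}$ almost surely. Since $\esssup u=0$, we get
$\Pr[u=0]>0$, which means that $T^*$ is wasteful. \qed

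\medskip\noindent\emph{Remark.}
The same proof applies to any standard Borel label space. The diffuse part of
$p(\cdot\mid x)$ adds to $\theta(x,t)$ a term independent of $t$, so
\eqref{eq:formula} holds with the sum taken over the atoms.

\subsection{Proof of Theorem~\ref{thm:set}}

\paragraph{Cost as an expectation.}
A candidate of probability zero adds cost and no coverage, and has score above
$q^*$ almost surely. So we need only consider maps that never report one. Up to
null sets, such maps correspond one-to-one to events $K$ determined by
$(X,Z,\tilde Y)$, through $K=\{\tilde Y\in C\}$. Define
\[
  r(s)=\frac1{1-s}\quad(0\le s<1),\qquad
  r(s)=\frac{\lambda}{2-s}\quad(1\le s<2).
\]
Reporting a candidate $y$ costs $p(y\mid X)\,r(S(X,y))$, and
$\Pr[\tilde Y=y\mid X,Z]=p(y\mid X)$. Therefore the map has coverage $\Pr(K)$
and cost
\begin{equation}\label{eq:cost}
  J(K)=\E[r(W)\one_K]\le\lambda+\E[T(X)]<\infty.
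\end{equation}

\paragraph{The identity.}
Almost surely, $r(W)-r(q^*)$ has the same sign as $W-q^*$. Indeed, $r$ is
strictly increasing on each of its two intervals. If $W$ and $q^*$ lie in
different intervals, the smaller is at most $1-\delta$ by the definition of
$\delta$. Its $r$-value is then at most $1/\delta$, while that of the larger is
at least $\lambda>1/\delta$.

The law of $(X,Z,\tilde Y)$ is atomless because that of $X$ is, and
$\Pr[W<q^*]\le1-\alpha\le\Pr[W\le q^*]$. Divisibility gives an event $K^*$ of
probability $1-\alpha$ with $\{W<q^*\}\subseteq K^*\subseteq\{W\le q^*\}$. For
every feasible $K$,
\[
  J(K)-J(K^*)=\E\bigl[(r(W)-r(q^*))(\one_K-\one_{K^*})\bigr]
             +r(q^*)\bigl(\Pr(K)-(1-\alpha)\bigr).
\]
The integrand and the last term are nonnegative, so $K^*$ is optimal. The
difference vanishes exactly when $\Pr(K)=1-\alpha$ and $K$ agrees with $K^*$
almost surely outside $\{W=q^*\}$. This is the stated characterization. If
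$\Pr[W\le q^*]=1-\alpha$, it forces $K=\{W\le q^*\}$ up to a null set. \qed

\subsection{Proof of Proposition~\ref{prop:need}}

Formula \eqref{eq:cost} holds for every $\lambda>0$. Suppose that $K=\{W\le q\}$
is optimal. Then $\Pr(K)=1-\alpha$, since otherwise removing a small part of $K$
would keep it feasible and lower the cost. Hence $q\ge q^*$ and
$\Pr[W\le q^*]=1-\alpha$.

Suppose that $\delta=0$. Then $q^*\ge1$, so $K$ contains $\{Y\in Z\}$, where
$r(W)=1/p(Y\mid X)$ is essentially unbounded. Since $\Pr(K^c)=\alpha>0$, there
is a finite $M$ for which both $K^c\cap\{r(W)<M\}$ and $K\cap\{r(W)>M\}$ have
positive probability. Exchanging subsets of these two events with equal positive
probability preserves coverage and lowers the cost, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}

The $n+1$ scores $\hat S(X_i,\tilde Y_i)$, including that of the test point, are
exchangeable. Let $k=\lceil(n+1)(1-\alpha)\rceil$. The test point is missed
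exactly when at least $k$ of the other scores are strictly below its own. At
most $n+1-k$ indices have this property, since none of the first $k$ in sorted
order does. By exchangeability, a miss has probability at most
$(n+1-k)/(n+1)\le\alpha$. \qed

\end{document}
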